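# Threshold Policies for Observing Time Series over Any Horizon and with Time-Varying Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a scalar Gaussian time series whose observations are noisy and must be paid for. Dance and Silander proved that it is optimal to observe when the posterior variance exceeds a threshold, provided the model is time-invariant and the horizon is infinite and discounted. We remove these provisos. Their conclusion holds over every horizon, discounted or not, for all the power costs that they cover, including variance, entropy and negative precision. For the variance cost with a constant observation price, it holds even if the dynamics, noise levels and cost weights vary arbitrarily in time.

For three classes of problems we determine exactly which power costs guarantee a threshold policy. We also show that the full class of costs allowed by Dance and Silander cannot be retained over finite horizons. As consequences, we obtain threshold policies for observation budgets and for time-varying linear-quadratic-Gaussian control with costly observations, and time-dependent Whittle indices.

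The proof compares two schedules that are optimal at the same state, and follows them only until they next disagree.

## 1. Introduction

Many sensing tasks have a deadline, or involve a system whose parameters change. This paper asks whether three results of Dance and Silander (2017, 2019) survive in such tasks. They concern filtering a single series (Theorem 1), controlling it (Corollary 4), and ranking several series by an index (Theorem 5). We set out the model in Section 1.1, take the three questions in Sections 1.2 to 1.4, and outline the argument in Sections 1.5 and 1.6.

### 1.1 Time-Series Model

The horizon $T$ is a positive integer or $\infty$. The initial state $X_0$ is Gaussian with variance $v_0$, and for $0\le t<T$,

$$X_{t+1}\mid X_t,U_t\sim\mathcal N(A_tX_t+B_tU_t,\ \sigma_t),\qquad Y_{t+1}\mid X_{t+1},a_t\sim\mathcal N\Big(X_{t+1},\ \frac1{b_t+\alpha_ta_t}\Big).$$

Here $U_t$ is a known input and $a_t\in\{0,1\}$ is the query action. The parameters are known, with $A_t\ne0$, $\sigma_t>0$, $b_t\ge0$ and $\alpha_t>0$. We refer to $a_t=1$ as *observing*. If $b_t=0$, then action 0 yields no information.

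The Kalman filter has posterior variance $v_{t+1}=\phi_{t,a_t}(v_t)$, where

$$\frac1{\phi_{t,a}(v)}=\frac1{A_t^2v+\sigma_t}+b_t+\alpha_ta .$$

The state space $\mathcal I$ is $(0,\infty)$, or any interval $(0,\bar v)$ that every $\phi_{t,0}$ maps into itself.

### 1.2 Optimal Policies for a Single Time Series

Given prices $\lambda_t>0$, weights $w_t\ge0$ and uncertainty costs $C_t$, we minimise

$$\sum_{0\le t<T}\big(\lambda_ta_t+w_tC_t(v_{t+1})\big).$$

If $T=\infty$, we assume that $\sum_t(\lambda_t+w_t\sup|C_t(v_{t+1})|)$ is finite from each starting time and state, the supremum being over action sequences.

Let $Q_t(v,a)$ be the least cost from time $t$ onwards when $v_t=v$ and $a_t=a$. The *advantage of observing* is

$$\Phi_t(v):=Q_t(v,0)-Q_t(v,1).$$

We say that *a threshold policy is optimal* if there are $z_t\in[0,\infty]$ with $\Phi_t(v)\le0$ for $v<z_t$ and $\Phi_t(v)\ge0$ for $v>z_t$. The *power cost* of exponent $\gamma$ is $v^\gamma/\gamma$, or $\log v$ if $\gamma=0$. Exponents $1$, $0$ and $-1$ give variance, entropy and negative precision.

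Theorem 1 of Dance and Silander (2017) shows that a threshold policy is optimal for constant parameters with $|A|\le1$, an infinite horizon and geometric discounting. Their Condition C admits all power costs with $\gamma\ge-1$ and all differentiable convex non-decreasing costs. Their proof uses mechanical words and the verification theorem of Niño-Mora (2020), both of which require a single stationary threshold. The recent average-cost framework of Niño-Mora (2026) is also stationary.

For finite horizons, the closest work is by Leong, Dey and Quevedo (2017). They state threshold optimality for a scalar time-invariant system with an unweighted, undiscounted variance cost, and they allow packet losses. Priority for that special case is theirs, and we do not use their result. Yang and Shi (2011) study an observation budget. They solve the terminal-variance problem, and for the average variance they give a necessary condition and solve special cases.

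Our first question is: *which observation problems have threshold policies once stationarity is given up?* We use one condition on prices and one on uncertainty costs.

**Condition P.** *One of the following holds.*

- **P1.** *The price $\lambda_t$ is constant.*
- **P2.** *The price $\lambda_t$ is non-increasing, and $\phi_{t+1,1}(\phi_{t,0}(v))<\phi_{t+1,0}(\phi_{t,1}(v))$ for $v\in\mathcal I$ and $t<T-1$.*
- **P3.** *The parameters and $C_t$ do not depend on $t$, and $\lambda_t=\beta^t\lambda$, $w_t=\beta^t$ for some $\beta\in(0,1]$.*

The inequality in P2 says that the later of two possible observations leaves less uncertainty. It holds on $(0,\infty)$ whenever $A_{t+1}^2\alpha_{t+1}\ge\alpha_t$. For constant parameters, it holds below the limiting variance of the policy that never observes.

**Condition U.** *One of the following holds.*

- **U1.** *Every $C_t$ is the power cost of exponent $\gamma\ge1$.*
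- **U2.** *We have $A_{t+1}^2\alpha_{t+1}\le\alpha_t$ for all $t<T-1$. There is a $\gamma\ge0$ such that every $C_t$ has a positive continuous derivative on $(0,\infty)$, with $v^{1-\gamma}C_t'(v)$ non-decreasing and $v^{-\gamma}C_t'(v)$ non-increasing.*
- **U3.** *Condition P3 holds, $|A|\le1$, and the cost is a power cost of exponent $\gamma\in[-1,0)$.*

For example, U2 covers a fixed sensor with $|A_t|\le1$ and any time-varying positive combination of variance, standard deviation and entropy.

**Theorem 1.** *Suppose Conditions P and U hold. Then a threshold policy is optimal, whether the horizon is finite or infinite.*

*Proof.* This follows from Theorem 6 and Propositions 13, 15 and 17, as explained in Section 2. ∎

Taking P3 with $T=\infty$ recovers the theorem of Dance and Silander for all their power costs. Theorem 1 does not cover every cost satisfying their Condition C, and the next result shows that no finite-horizon theorem can.

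**Theorem 2.** *For a power cost, a threshold policy is optimal in every problem of the following classes if and only if $\gamma$ lies in the range shown.*

| Class of problems | Range |
|---|---|
| P1, with arbitrary parameters and weights | $\gamma\ge1$ |
| P1, with $A_{t+1}^2\alpha_{t+1}\le\alpha_t$ and arbitrary weights | $\gamma\ge0$ |
| P3, with $\lvert A\rvert\le1$ | $\gamma\ge-1$ |

*Threshold optimality can fail under P3 for a random walk with $T=2$ and a differentiable convex increasing cost. It can also fail for the variance cost if either half of P2 is dropped.*

The counterexamples are in Section 7. Our method also handles a hard limit on the number of observations.

**Corollary 3.** *Suppose $T<\infty$ and U1 or U2 holds. Suppose observations are free but at most $n$ may be made. Then a threshold policy is optimal, with a threshold that depends on the time and the remaining budget.*

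The proof is in Appendix A.

### 1.3 The Linear Quadratic Gaussian Problem with Costly Observations

Our second question is: *when should a controller with a deadline pay for a measurement?* This problem goes back to Meier, Peschon and Dressler (1967), who separated the control from the measurement schedule. For $T<\infty$, $H_t\ge0$ and $F_t>0$, the objective is

$$\mathbb E\Big[H_TX_T^2+\sum_{t<T}\big(H_tX_t^2+F_tU_t^2+\lambda_ta_t\big)\Big].$$

Even with constant parameters, this leads to time-varying weights on the posterior variances.

**Corollary 4.** *Under P1 or P2, it is optimal to make $U_t$ a linear function of the posterior mean and to choose $a_t$ by a threshold policy.*

In particular, with a constant price no stability or time-invariance assumption is needed. The proof is in Appendix B.

### 1.4 Multi-Target Tracking and Restless Bandits

When several series share a limited number of sensors, the policy of Whittle (1988) ranks each series by the price at which observing it ceases to pay. Our third question is: *does such a price exist without stationarity?* To formulate this, replace $\lambda_t$ by $\nu\lambda_t$, where $\nu>0$.

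**Theorem 5.** *Under Conditions P and U, there are non-decreasing functions $\nu_t:\mathcal I\to[0,\infty]$ such that, in state $v$ at time $t$, action 1 is optimal if $\nu<\nu_t(v)$ and action 0 is optimal if $\nu>\nu_t(v)$. Suppose also that $T<\infty$, the weights are positive, $\gamma>-1$ and $\lambda_t$ is strictly decreasing. Then $\nu_t(v)$ is the unique value of $\nu$ at which both actions are optimal.*

The proof is in Appendix A.

### 1.5 Intuitive Guide to the Paper

The customary route to a threshold is to show that $\Phi_t$ is monotone. Dance and Silander observed that this fails for their problem. It fails for finite undiscounted horizons too (Section 7), so we examine $\Phi_t$ only at its zeros.

At a zero there are two optimal schedules: an *eager* one that observes now and a *lazy* one that does not. By backward induction, the next time they disagree it is the lazy schedule that observes, and Condition P makes it overtake the eager one in precision. Thus the eager schedule has an early gain and a late loss. Since the schedules are tied and prices do not rise, the loss is at most the gain.

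It remains to compare the relative rates at which gain and loss change with the initial state. The loss involves the whole future of both schedules. However, concavity and optimality bound its relative rate by that of the gap at the moment of overtaking, so we never need to know what the schedules do afterwards.

### 1.6 Structure of the Paper

Section 2 reduces Theorem 1 to a statement about ties, and Section 3 proves the overtaking property. Section 4 estimates the gain and the loss. Sections 5 and 6 complete the argument for non-negative and negative exponents. Section 7 gives counterexamples and Section 8 lists open questions.

## 2. Verification Theorem for Time-Dependent Thresholds

We work with the precisions $p_t:=1/v_{t+1}$ and $q_t:=1/\phi_{t,0}(v_t)$, which satisfy

$$p_t=q_t+\alpha_ta_t,\qquad q_{t+1}=h_{t+1}(p_t),\qquad h_t(p):=\frac p{A_t^2+\sigma_tp}+b_t .$$

Each $h_t$ is strictly increasing and strictly concave. Put $c_t(p):=w_tC_t(1/p)$, $\rho_t:=-c_t'$ and $\eta:=1+\gamma$.

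Call a problem *regular* if it satisfies Conditions P and U with $T<\infty$, all $w_t>0$ and $\gamma>-1$. In a regular problem,

$$\eta>0,\qquad\rho_t>0,\qquad p^\eta\rho_t(p)\text{ is non-increasing.}\tag{1}$$

In particular, $c_t$ is decreasing and convex.

A *schedule* from time $t$ is a word $a=a_t\cdots a_{T-1}$. Its cost $J_a(q)$ is a continuously differentiable function of $q=q_t$. A *tie* at time $t$ is a pair of schedules $e,\ell$ that are optimal at the same $q$, with $e_t=1$ and $\ell_t=0$. The tie is *transversal* if $J_\ell'(q)<J_e'(q)$. Time $t$ has a *strict threshold* if, for some $z_t$, we have $\Phi_t(v)<0$ for $v<z_t$ and $\Phi_t(v)>0$ for $v>z_t$.

The following is a differential form of the single-crossing property familiar from monotone comparative statics (Milgrom and Shannon, 1994).

**Theorem 6.** *If every tie at time $t$ of a regular problem is transversal, then time $t$ has a strict threshold. The same holds if the minimisation is restricted to any set of schedules in which both initial actions occur.*

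*Proof.* As a function of $q$, the advantage is $\min_{\ell_t=0}J_\ell-\min_{e_t=1}J_e$. It is continuous. At a zero, each of its one-sided derivatives equals $J_\ell'-J_e'$ for some tie, so it is negative. Thus the advantage passes from positive to negative at every zero, and it has at most one zero. The claim follows because $q$ is a strictly decreasing function of $v$. ∎

Sections 3 to 6 prove the following statement about regular problems.

> (∗) If all times after $t$ have strict thresholds, then every tie at time $t$ is transversal.

By Theorem 6 and backward induction, every time in a regular problem then has a strict threshold.

To deduce Theorem 1, note that a threshold policy is optimal exactly when there are no $t$ and $v<\tilde v$ with $\Phi_t(v)>0>\Phi_t(\tilde v)$. This property is preserved by pointwise limits. For finite $T$, we obtain zero weights and $\gamma=-1$ as limits of regular problems. We obtain $T=\infty$ as a limit of truncated problems, whose costs converge uniformly over schedules by the summability assumption. So we assume regularity in Sections 3 to 6.

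## 3. Optimal Itineraries Overtake One Another

Under P3, let $q_*$ be the largest fixed point of $h$ in $[0,\infty)$. As $h$ is bounded and concave with $h(0)\ge0$, we have $h(p)\ge p$ for $p\le q_*$. For $p>q_*$ we have $h(p)>q_*$ and $h'(p)<1$.

The use of an exchange inequality in case P2 below is adapted from the proof of positive marginal work in Dance and Silander (2017, Section 5).

**Lemma 7.** *Suppose all times after $i$ have strict thresholds. Let $e,\ell$ be optimal schedules from time $i$ and states $v_i^e\ge v_i^\ell$, with $e_i=1$, $\ell_i=0$ and $p_i^e>p_i^\ell$. If they next disagree at time $j$, then*

$$v_j^\ell>v_j^e,\qquad\ell_j=1,\qquad e_j=0,\qquad p_j^\ell>p_j^e .$$

*Under P3, the existence of $j$ also implies that $q_i^\ell>q_*$.*

*Proof.* Common actions preserve the order of precisions. Hence $p_t^e>p_t^\ell$ for $i\le t<j$, and $v_j^\ell>v_j^e$. The strict threshold at time $j$ forces $\ell_j=1$ and $e_j=0$. It remains to prove the last inequality.

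*Case P1.* Suppose $p_j^\ell\le p_j^e$. Modify $\ell$ by moving its observation from time $j$ to time $i$. The new schedule agrees with $e$ at times $i,\dots,j$ and starts from $q_i^\ell\ge q_i^e$. At those times its precisions are therefore at least those of $e$, and hence at least those of $\ell$. It is then at least as precise as $\ell$ at all later times, and it is strictly more precise at time $i$. It pays the same total price, which contradicts the optimality of $\ell$.

*Case P2.* We have $p_i^e-p_i^\ell\le\alpha_i$. Whenever $p_t^e-p_t^\ell\le\alpha_t$, concavity and P2 give

$$q_{t+1}^e-q_{t+1}^\ell\le h_{t+1}(q_t^\ell+\alpha_t)-h_{t+1}(q_t^\ell)<\alpha_{t+1}.$$

By induction $q_j^e-q_j^\ell<\alpha_j$, as required.

*Case P3.* Write $q=q_i^\ell$. If $q>q_*$, the argument for P2 applies, because $h'<1$ above $q_*$. We show that $q\le q_*$ is impossible.

For a finite word $a$, let $G_a(q)$ be the cost of the all-zero word of the same length minus the cost of $a$, both discounted from their first step. The precisions along $a$ are at least those along the all-zero word. By concavity of $h$, their derivatives in $q$ are at most those along the all-zero word. As $\rho$ is positive and non-increasing, $G_a$ is non-increasing.

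Write $\ell=0a$. The word $a$ contains a 1, so $G_{a0}(q)>G_a(q)$. Optimality of $\ell$ gives $G_\ell(q)=\beta G_a(h(q))\ge0$. If $q\le q_*$, then $q\le h(q)$ and

$$G_{a0}(q)>G_a(q)\ge G_a(h(q))\ge G_\ell(q).$$

So $a0$ is cheaper than $\ell$, a contradiction. ∎

The conclusion of Lemma 7 supplies its hypothesis at time $j$, with the roles of the schedules reversed. Hence *two optimal schedules from the same state take turns to observe at the times when they disagree.*

## 4. The Early Gain and the Late Loss

Fix a tie $e,\ell$ as in (∗), and relabel its time as 0. Let $j$ be the next time the schedules disagree, if there is one.

We rescale each $X_{t+1}$ so that $\alpha_t$ equals a constant $\alpha$. This preserves the assumptions on the costs, up to a change of weights. Write $r_t>0$ for the modulus of the rescaled multiplier, so $r_{t+1}^2=A_{t+1}^2\alpha_{t+1}/\alpha_t$. Under U2 or U3, we have $r_t\le1$ for $t\ge1$.

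With the two schedules held fixed, all their precisions are functions of $q=q_0$. For such functions a prime denotes $d/dq$, and for positive $f$ we write

$$E[f]:=-f'/f .$$

Let $x_t$ and $y_t$ be the precisions $p_t$ along $e$ and $\ell$, for $t<j$ (or for all $t<T$ if there is no $j$). At time $j$, let $x_j:=q_j^e$ and $y_j:=q_j^\ell$. Define

$$\delta_t:=x_t-y_t,\qquad P_t:=c_t(y_t)-c_t(x_t),\qquad k_t:=\sqrt{x_t'},\qquad D_t:=\frac{x_t'}{x_t},\qquad R_t:=E[k_t].$$

Thus $\delta_0=\alpha$, $k_0=1$ and $R_0=0$.

**Lemma 8.** *The following hold.*

1. *$\delta_t\ge\alpha k_t^2$ and $E[\delta_t]\ge2R_t$.*
2. *$R_t$ is strictly increasing in $t$, while $R_t+D_t$ and $D_t$ are non-increasing.*
3. *$E[P_t]\ge2R_t+\eta D_t>0$.*
4. *Under U2 or U3, $D_t(1/k_t-1)\le R_t$.*

*Proof.* Write $r,\sigma$ for the parameters at time $t+1$, and put $\zeta:=r^2+\sigma x_t$. Then

$$x_{t+1}\ge\frac{x_t}\zeta,\qquad k_{t+1}=\frac{rk_t}\zeta,\qquad R_{t+1}=R_t+\frac{\sigma k_t^2}\zeta,\qquad\delta_{t+1}=\frac{r^2\delta_t}{\zeta\,(r^2+\sigma y_t)} .$$

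Claim 1 follows by induction from the last formula. Here we use $y_t<x_t$, and also $y_t'\ge x_t'$, which holds because $E[\delta_t]\ge0$.

Claim 2 follows from $D_{t+1}\le D_tr^2/\zeta=D_t-\sigma k_t^2/\zeta$.

For Claim 3, let $p(s):=x_t-s\delta_t$. Then

$$\frac{x_t^\eta P_t}{\delta_t}=\int_0^1\Big(1-\frac{s\delta_t}{x_t}\Big)^{-\eta}p(s)^\eta\rho_t(p(s))\,ds .$$

By (1) and Claim 1, this is non-increasing in $q$. Hence $E[P_t]\ge E[\delta_t]+\eta D_t$.

Claim 4 holds at $t=0$, and it is trivial at $t+1$ if $k_{t+1}\ge1$. Otherwise $r\le1$ and induction give

$$D_{t+1}\Big(\frac1{k_{t+1}}-1\Big)\le D_t\Big(\frac r{k_t}-\frac{r^2}\zeta\Big)\le D_t\Big(\frac1{k_t}-1\Big)+\frac{\sigma k_t^2}\zeta\le R_{t+1}.\qquad∎$$

If the schedules never disagree again, then $J_\ell-J_e=\sum_tP_t-\lambda_0$, and Claim 3 shows that the tie is transversal. So from now on suppose that $j$ exists, and abbreviate

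$$k:=k_j,\quad D:=D_j,\quad R:=R_j,\quad\bar y:=y_j+\alpha,\quad\varepsilon:=\bar y-x_j=\alpha-\delta_j,\quad\omega:=\bar y/x_j .$$

Lemma 7 says that $\varepsilon>0$.

Let $W^e(p)$ be $c_j(p)$ plus all costs after time $j$, when $p_j=p$ and the later actions are those of $e$. Define $W^\ell$ likewise. Then

$$J_\ell-J_e=\sum_{t<j}P_t-M-(\lambda_0-\lambda_j),\qquad M:=W^e(x_j)-W^\ell(\bar y).\tag{2}$$

Neither schedule is improved by adopting the other's actions after time $j$. So, at the tie,

$$W^e(x_j)\le W^\ell(x_j),\qquad W^\ell(\bar y)\le W^e(\bar y).\tag{3}$$

**Lemma 9.** *Let $\psi$ have a negative derivative. Suppose $F^e,F^\ell$ are differentiable, non-decreasing concave functions of $\psi$ which satisfy (3) in place of $W^e,W^\ell$. Then, at the tie, $N:=F^e(x_j)-F^\ell(\bar y)$ satisfies*

$$N\ge0\qquad\text{and}\qquad-N'\le N\,E[\psi(x_j)-\psi(\bar y)].$$

*Proof.* Write $F^e=f^e\circ\psi$ and $F^\ell=f^\ell\circ\psi$. Put $\psi_+:=\psi(x_j)$, $\psi_-:=\psi(\bar y)$ and $S:=N/(\psi_+-\psi_-)$. Concavity and (3) give

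$$0\le\frac{df^e}{d\psi}(\psi_+)\le\frac{f^e(\psi_+)-f^e(\psi_-)}{\psi_+-\psi_-}\le S\le\frac{f^\ell(\psi_+)-f^\ell(\psi_-)}{\psi_+-\psi_-}\le\frac{df^\ell}{d\psi}(\psi_-).$$

As $\psi_+'$ and $\psi_-'$ are negative, the chain rule gives $-N'\le-S(\psi_+'-\psi_-')$. ∎

Concavity of the variance update is well known, and Vitus et al. (2012) use it to prune sensor schedules. We need it in power coordinates.

**Lemma 10.** *For $\kappa\ge1$, each variance update is increasing and concave in the coordinate $s=v^\kappa$.*

*Proof.* The update is a composition of maps $s\mapsto(r^2s^{1/\kappa}+\sigma)^\kappa$ and $s\mapsto(s^{-1/\kappa}+b)^{-\kappa}$ with $b\ge0$. Their derivatives are $r^2(r^2+\sigma s^{-1/\kappa})^{\kappa-1}$ and $(1+bs^{1/\kappa})^{-\kappa-1}$. Both are positive and non-increasing. ∎

**Lemma 11.** *Suppose $\kappa\ge1$ and every $C_t$ is a concave function of $v^\kappa$. Let $\Gamma:=x_j^{-\kappa}-\bar y^{-\kappa}$. If $E[\Gamma]<E[P_t]$ for all $t<j$, then the tie is transversal.*

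*Proof.* By Lemma 10, $W^e$ and $W^\ell$ are increasing concave functions of $p^{-\kappa}$. Lemma 9 gives $M\ge0$ and $-M'\le ME[\Gamma]$. At the tie, (2) and $\lambda_0\ge\lambda_j$ give $M\le\sum_{t<j}P_t$. Therefore

$$-(J_\ell-J_e)'\ge\sum_{t<j}P_t\big(E[P_t]-\max\{E[\Gamma],0\}\big)>0.\qquad∎$$

## 5. Transversality for Non-Negative Exponents (U1 and U2)

We begin with U1, where the multipliers are unrestricted.

**Lemma 12.** *For $\gamma\ge1$, let $\Delta_t:=y_t^{-\gamma}-x_t^{-\gamma}$. Then $E[\Delta_t]\ge E[\Delta_j]$ for $t<j$.*

*Proof.* By Lemma 10, $\Delta_{t+1}/\Delta_t$ is the slope of a chord of a concave function. Both endpoints of the chord decrease with $q$, so the slope is non-decreasing in $q$. Thus $E[\Delta_{t+1}]\le E[\Delta_t]$. ∎

**Proposition 13.** *Statement (∗) holds under U1.*

*Proof.* Take $\kappa=\gamma$ in Lemma 11. We have

$$x_j^\eta\,\Gamma=\gamma\int_0^\varepsilon\Big(1+\frac s{x_j}\Big)^{-\eta}ds,\qquad x_j^\eta\,\Delta_j=\gamma\int_0^{\delta_j}\Big(1-\frac s{x_j}\Big)^{-\eta}ds .$$

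As $x_j'>0$ and $\varepsilon'=-\delta_j'\ge0$, the first expression has a positive derivative and the second has a negative derivative. Hence $E[\Gamma]<\eta D<E[\Delta_j]$. Each $P_t$ is a constant multiple of $\Delta_t$, so Lemma 12 gives $E[\Gamma]<E[P_t]$. ∎

For U2 and U3 we need a finer estimate of the overshoot $\omega-1$. Since $\alpha k^2\le\delta_j<\alpha$, we have $k<1$. Define

$$\theta:=\frac{1-k}{1+k}\in(0,1).$$

**Lemma 14.** *Under U2 or U3,*

$$\theta D\le\frac k{1+k}R\le\frac R2\qquad\text{and}\qquad\theta\le\frac R{R+2D}.$$

*Moreover, $E\big[\int_1^\omega f(s)\,ds\big]\le\theta D$ for every positive, continuous, non-increasing function $f$ that does not depend on $q$.*

*Proof.* The displayed inequalities follow from $R\ge D(1-k)/k$, which is Claim 4 of Lemma 8. As $\omega-1=(\alpha-\delta_j)/x_j$, Claim 1 gives

$$E[\omega-1]=D-\frac{\delta_jE[\delta_j]}{\alpha-\delta_j}\le D-\frac{2Rk^2}{1-k^2}\le D-\frac{2Dk}{1+k}=\theta D .$$

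Finally, $E[\int_1^\omega f]$ equals $E[\omega-1]$ times the factor $(\omega-1)f(\omega)/\int_1^\omega f$, which lies in $(0,1]$. ∎

**Proposition 15.** *Statement (∗) holds under U2.*

*Proof.* Condition U2 makes $C_t$ concave in $v^\eta$, where $\eta\ge1$. Take $\kappa=\eta$ in Lemma 11, so that $\Gamma=\eta x_j^{-\eta}\int_1^\omega s^{-1-\eta}ds$. For $t<j$, Lemmas 14 and 8 give

$$E[\Gamma]\le\eta D+\frac R2<(R+D)+(\eta-1)D\le R_t+\eta D_t\le E[P_t].\qquad∎$$

## 6. Transversality for Negative Exponents (U3)

Now $0<\eta<1$. A single term $P_t$ may have a smaller relative rate than the loss, so we must average over $t$.

Choose units with $\sigma=1$. Write $r=|A|\le1$, $g(p):=p/(r^2+p)$ and $c(p):=C(1/p)$, so that $dc/dp=-p^{-\eta}$. Lemma 7 gives $q>q_*\ge1-r^2$, so $h'<1$ along both schedules. In particular, $k_t$ and $\delta_t$ are non-increasing in $t$.

First we strengthen the concavity of the future cost.

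**Lemma 16.** *Fix actions $a_1,\dots,a_n$, and let $W(p):=c(p)+\sum_{t=1}^n\beta^t(\lambda a_t+c(p_t))$, where $p_0=p$. For $p>1-r^2$, the function $W-c$ is a non-decreasing concave function of $g(p)^{-\eta}$.*

*Proof.* Let $m(p):=-p^{1+\eta}\,dW/dp$. Along with the claim, we show by induction on $n$ that $m$ is positive and non-decreasing, with $m(p)\le p+r^2/(1-\eta)$. For $n=0$ we have $W=c$ and $m(p)=p$.

For $n\ge1$, let $m_+$ correspond to the actions $a_2,\dots,a_n$. Put $\zeta:=r^2+p>1$, $g:=g(p)>1-r^2$ and $d:=b+\alpha a_1$. Define

$$K(p):=\Big(\frac g{g+d}\Big)^{1+\eta}m_+(g+d).$$

By induction, $K$ is positive and non-decreasing, and $K\le g+r^2/(1-\eta)$. The derivative of $W-c$ with respect to $g^{-\eta}$ is $\beta K/\eta$. Since $g^{-\eta}$ decreases with $p$, this proves the claim about $W-c$.

Next, $m=p+\beta r^2\zeta^{\eta-1}K$, and

$$(1-\eta)K\le(1-\eta)\Big(1-\frac{r^2}\zeta\Big)+r^2\le1+(1-\eta)\Big(1-\frac1\zeta\Big)\le1+(1-\eta)\log\zeta\le\zeta^{1-\eta}.$$

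This gives the upper bound on $m$. It also gives $dm/dp\ge1-(1-\eta)r^2\zeta^{\eta-2}K\ge1-r^2/\zeta>0$. ∎

**Proposition 17.** *Statement (∗) holds under U3.*

*Proof.* In this proof we remove the factor $\beta^t$ from $P_t$, and the factor $\beta^j$ from $W^e$, $W^\ell$ and $M$. Thus (2) reads

$$J_\ell-J_e=\sum_{t<j}\beta^tP_t-\beta^jM-(1-\beta^j)\lambda .\tag{4}$$

Split the loss as $M=M_1+M_2$, where $M_1:=c(x_j)-c(\bar y)$.

*Step 1: the rate of $M_2$.* By Lemma 16, we can apply Lemma 9 to $W^e-c$ and $W^\ell-c$ with $\psi=g^{-\eta}$. We have

$$\psi(x_j)-\psi(\bar y)=\eta r^2x_j^{-\eta}\int_1^\omega s^{-1-\eta}(r^2+x_js)^{\eta-1}ds .$$

Apply $E$ to this expression. The prefactor contributes $\eta D$. The upper limit contributes at most $\theta D$, by Lemma 14. The integrand contributes at most $Dg(\bar y)$, because $E[(r^2+x_js)^{\eta-1}]=(1-\eta)Dg(x_js)$. Hence

$$M_2\ge0,\qquad-M_2'\le(\eta D+\xi)M_2,\qquad\text{where }\xi:=\theta D+Dg(\bar y).\tag{5}$$

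Now $\alpha\le x_0=1/D_0\le1/D$. Also $x_j=k^2/D$ and $\varepsilon\le\alpha(1-k^2)$. Therefore $\bar y\le1/D$, and so $Dg(\bar y)\le1/(r^2+1/D)\le1/(r^2+x_0)=R_1$. As $g<1$, we have shown that

$$\bar y\le1/D,\qquad\xi\le\theta D+R_1,\qquad\xi\le(1+\theta)D .\tag{6}$$

*Step 2: using the tie.* Schedule $e$ is not improved by observing at time $j$ and then following $\ell$. So

$$W^e(x_j)\le\lambda+W^\ell(x_j+\alpha)\le\lambda+W^\ell(\bar y),$$

that is, $M\le\lambda$. As (4) vanishes at the tie, it follows that $M\le\sum_{t<j}\beta^tP_t\le\sum_{t<j}P_t$. The vanishing of (4) also gives

$$-(J_\ell-J_e)'\ge\sum_{t<j}\beta^t(-P_t'-\eta DP_t)-\beta^j(-M'-\eta DM).$$

Each bracket in the sum is non-negative by Lemma 8, so we may replace $\beta^t$ by $\beta^j$. Define $\mathcal Lf:=-f'-(\eta D+\xi)f$. Using (5) and $M_2\le\sum_{t<j}P_t-M_1$, we obtain

$$-(J_\ell-J_e)'\ge\beta^j\Big(\sum_{t<j}\mathcal LP_t-\mathcal LM_1\Big).\tag{7}$$

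We shall bound these terms using the numbers $s_0:=-\xi$ and $s_t:=R_t-\theta D$ for $1\le t\le j$. By (6), $2R_t-\xi\ge s_t$ for $0\le t\le j$.

*Step 3: the term $M_1$.* Differentiating $x_j^\eta M_1=\int_0^\varepsilon(1+s/x_j)^{-\eta}ds$ gives

$$M_1'+\eta DM_1\ge\varepsilon'\bar y^{-\eta}\ge2R\delta_jD^\eta .$$

Also $M_1\ge\varepsilon\bar y^{-\eta}\ge(\alpha-\delta_j)D^\eta$. Therefore

$$-\mathcal LM_1\ge D^\eta(\alpha\xi+\delta_js_j).\tag{8}$$

*Step 4: the terms $P_t$.* We claim that

$$\mathcal LP_t>D^\eta\delta_ts_t\qquad(0\le t<j).\tag{9}$$

Taylor's formula gives $P_t=\delta_tx_t^{-\eta}+Z_t$, where

$$Z_t:=\eta\delta_t^2\int_0^1(1-s)(x_t-s\delta_t)^{-1-\eta}ds>0 .$$

By Lemmas 8 and 14 and (6),

$$E[Z_t]\ge4R_t+(1+\eta)D_t\ge\eta D+D+R>\eta D+\xi .$$

So $\mathcal LZ_t>0$, and hence

$$\mathcal LP_t>\delta_tx_t^{-\eta}\big(s_t+\eta(D_t-D)\big).$$

Put $\mu:=D_t/D\ge1$ and $N:=1/(Dx_t)=\mu/k_t^2\ge1$. For (9), it suffices that $s_t(1-N^{-\eta})+\eta D(\mu-1)\ge0$. This is clear if $s_t\ge0$. If $s_t<0$, then since $1-N^{-\eta}\le\eta\log N$, it suffices to prove

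$$(-s_t/D)\log N\le\mu-1 .\tag{10}$$

Claim 2 of Lemma 8 gives $R-R_t\le D(\mu-1)$, so

$$\frac{R-R_t}{R-R_t+2D}\le\frac{\mu-1}{\mu+1}.\tag{11}$$

Suppose $t=0$. Then $N=\mu$. By (6), Lemma 14 and (11), $-s_0/D\le1+\theta\le2\mu/(\mu+1)$. Thus (10) follows from $\log\mu\le(\mu^2-1)/(2\mu)$.

Suppose $t\ge1$ and $s_t<0$. Then $R_t<D\le D_t$, so Claim 4 of Lemma 8 gives $k_t>1/2$. Hence $\log N\le\mu-1+2\log2\le\mu+1$. Lemma 14 and (11) give

$$-\frac{s_t}D\le\frac R{R+2D}-\frac{R_t}D\le\frac{R-R_t}{R+2D}\le\frac{\mu-1}{\mu+1}.$$

Multiplying these two bounds proves (10), and with it (9).

*Step 5: averaging.* As $\delta_0s_0=-\alpha\xi$, inequalities (7) to (9) yield

$$-(J_\ell-J_e)'>\beta^jD^\eta\sum_{t=1}^j\delta_t(R_t-\theta D).$$

The increments $R_{t+1}-R_t=k_tk_{t+1}/r$ are non-increasing, so $R_t\ge Rt/j$. Let $u:=k/(1+k)$. Then $\theta D\le Ru$ by Lemma 14, and $\alpha k^2\le\delta_t\le\alpha$. Therefore

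$$\sum_{t=1}^j\delta_t(R_t-\theta D)\ge Rj\int_0^1\delta_{\lceil js\rceil}(s-u)\,ds\ge\frac{Rj\alpha}2\big(k^2(1-u)^2-u^2\big)=0 .$$

So the tie is transversal. ∎

## 7. Counterexamples

We now prove Theorem 2, whose positive assertions follow from Theorem 1. Throughout, $b_t=0$. In each case we find states $v<\tilde v$ with $\Phi_0(v)>0>\Phi_0(\tilde v)$. These strict inequalities survive small perturbations of the problem.

**Exponents below $-1$.** Take $T=1$. Then $\Phi_0=\int_q^{q+\alpha}p^{-1-\gamma}dp-\lambda$ is strictly increasing in $q$, and it changes sign for a suitable $\lambda$.

**Exponents below 1 and below 0.** First consider $T=2$, with $\alpha_0=\alpha_1=\alpha$, $A_1\ge1$ and uncertainty cost $w_0C(v_1)+v_2$. Fix an attainable $q$, write $h=h_1$, and set

$$P:=\int_q^{q+\alpha}p^{-1-\gamma}dp,\qquad\Gamma:=\frac1{h(q+\alpha)}-\frac1{h(q)+\alpha}>0,\qquad I(p):=\frac1{h(p)}-\frac1{h(p)+\alpha}.$$

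Choose $\lambda_1$ strictly between $I(q+\alpha)$ and $I(q)$. Near $q$, the best schedules starting with 0 and with 1 are then $01$ and $10$, so

$$\Phi_0=w_0P-\Gamma+\lambda_1-\lambda_0 .\tag{12}$$

Take $\lambda_0=\lambda_1$ and $w_0=\Gamma(q)/P(q)$. Then $\Phi_0$ vanishes at $q$, where its derivative is $\Gamma\,(E[\Gamma]-E[P])$. Threshold optimality fails if this is positive.

As $\alpha\to0$, the following limits hold together with their derivatives:

$$\frac P\alpha\to q^{-1-\gamma},\qquad\frac\Gamma\alpha\to\frac{(A_1^2+\sigma_1q)^2-A_1^2}{q^2}.$$

Thus $E[P]\to(1+\gamma)/q$. On letting $\sigma_1\to0$ next, $E[\Gamma]$ tends to $2/q$ if $A_1>1$, and to $1/q$ if $A_1=1$. This gives a failure for every $\gamma<1$ in the first case, and for every $\gamma<0$ in the second.

To make all costs powers of the same exponent, put $w_1=0$ and add a third step with $A_2=1$, $\lambda_2=\lambda_1$ and $w_2=\sigma_2^{1-\gamma}$. Let $\alpha_2\to0$ and then $\sigma_2\to\infty$. The last observation is never made, and $w_2(C(v_2+\sigma_2)-C(\sigma_2))\to v_2$. So the failure persists.

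**A convex cost.** Take P3 with $A=\sigma=\beta=1$, $\alpha=1/12$, $\lambda=2$, $T=2$ and

$$C(v)=v+100\max\{v-3.4,\,0\}^2 .$$

This cost satisfies Condition C of Dance and Silander. To two decimal places, the schedules cost:

| | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| $v_0=2$ | 43.00 | 8.00 | **7.80** | 9.05 |
| $v_0=2.2$ | 71.40 | **8.31** | 9.65 | 9.25 |

Observing first is optimal only at the smaller variance. The same holds for $\beta$ slightly below 1.

**Rising prices.** In (12), take $A_1=1$, so that the exchange inequality of P2 holds. Take $w_0=0$ and $\lambda_0=\lambda_1-\Gamma(q)$. As $I(q)>\Gamma(q)$, we can choose $\lambda_1$ so that $\lambda_0>0$. Then $\Phi_0$ vanishes at $q$ with derivative $\Gamma E[\Gamma]$, which is positive for small $\alpha$.

**Falling prices without the exchange inequality.** Take $T=3$, $A_t=1$, $\sigma_t\to0$, $(\alpha_t)=(1,0.6,0.6)$, $(\lambda_t)=(1,0.7,0.49)$ and uncertainty cost $1.3\,v_3$. In the limit, schedule $a$ costs

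$$\sum_t\lambda_ta_t+\frac{1.3}{1/v_0+\sum_t\alpha_ta_t}.$$

For $v_0=20/3$, the best schedules starting with 1 and with 0 are $100$ and $011$, costing $2.13$ and $2.15$. For $v_0=100$ they are the same two schedules, costing $2.29$ and $2.26$. This finishes the proof of Theorem 2. ∎

**The advantage need not be monotone.** This is so even for an unweighted variance cost with a constant price. Take $A=\sigma=\beta=1$, $T=3$, $v_0=1/2$ and small $\alpha$. An observation at time $t$ saves $\alpha(3-t)(v_0+1+t)^2+O(\alpha^2)$, and the three coefficients of $\alpha$ are $6.75$, $12.5$ and $12.25$. Choose $\lambda$ strictly between the exact savings from observing at time 1 with and without an observation at time 0, given $a_2=0$. Near $v_0$ we then have

$$\Phi_0(v)=J_{010}-J_{100}=\alpha\big(3(v+1)^2-2(v+2)^2\big)+O(\alpha^2).$$

The slope at $v_0$ is $-\alpha+O(\alpha^2)<0$. Hence no argument by monotonicity of $\Phi_t$ can establish even this case of Theorem 1.

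## 8. Further Work

We have shown that threshold structure in scalar observation problems does not depend on stationarity, and we have found the exact range of power costs for three classes of problems. One natural case is not settled by our proofs: time-invariant finite-horizon problems with $|A|>1$ and $-1\le\gamma<1$. There Claim 4 of Lemma 8 is unavailable, while our counterexamples need varying weights. It would also be useful to characterise all the costs, beyond powers, that give thresholds at every horizon. Finally, if the parameters are random, then so is the overtaking time, and the gain on one sample path must be compared with the loss on another.

## Appendix A. Budgets and Indices

*Proof of Corollary 3.* By the limit argument of Section 2, we may assume that the weights are positive. Fix a time $t$, a state and a remaining budget $n$. The cases $n=0$ and $n\ge T-t$ are trivial. In the other cases, an optimal schedule makes exactly $n$ observations.

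Consider the unconstrained problem with a constant price $\lambda>0$, which is regular and satisfies P1. Its optimal cost is concave and piecewise affine in $\lambda$, with slope $T-t$ for small $\lambda$ and slope 0 for large $\lambda$. By Section 3, the numbers of observations in two schedules that are optimal at the same price differ by at most one. So the slope takes the value $n$ on some interval of prices.

At such a price, every best schedule with $n$ observations is optimal for the unconstrained problem. Hence every tie among schedules with $n$ observations is transversal, and Theorem 6 applies to this set of schedules. ∎

*Proof of Theorem 5.* Write $\Phi_t(v,\nu)$ for the advantage, and first suppose the problem is regular. Then $\Phi_t(v,\cdot)$ is continuous and piecewise affine. At a zero, each one-sided slope equals $\sum_s\lambda_s(\ell_s-e_s)$ for some tie $e,\ell$.

By Section 3, the non-zero terms of this sum alternate in sign, starting with a negative one. As prices are non-increasing, the slope is at most zero. So the sign of $\Phi_t(v,\nu)$ is non-increasing in $\nu$. By the strict threshold property, it is non-decreasing in $v$. Thus there are no $v\le\tilde v$ and $\nu\ge\tilde\nu$ with

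$$\Phi_t(v,\nu)>0>\Phi_t(\tilde v,\tilde\nu).$$

This property passes to the limits described in Section 2. The first claim therefore holds with

$$\nu_t(v):=\sup\{\nu>0:\Phi_t(\hat v,\nu)>0\text{ for some }\hat v\le v\},\qquad\sup\emptyset:=0 .$$

In a regular problem with strictly decreasing prices, the alternating sums are strictly negative. Also, $\Phi_t(v,\nu)$ is positive for small $\nu$ and negative for large $\nu$. So it has exactly one zero, which must be $\nu_t(v)$. ∎

## Appendix B. LQG Control with Costly Observations

*Proof of Corollary 4.* Put $S_T:=H_T$ and, for $t<T$,

$$N_t:=F_t+B_t^2S_{t+1},\qquad L_t:=\frac{A_tB_tS_{t+1}}{N_t},\qquad S_t:=H_t+\frac{A_t^2F_tS_{t+1}}{N_t}.$$

Completing squares shows that the cost of any non-anticipative policy is a constant plus

$$\mathbb E\sum_{t<T}\big(N_t(U_t+L_tX_t)^2+\lambda_ta_t\big)=\mathbb E\sum_{t<T}\big(N_t(U_t+L_t\hat X_t)^2+N_tL_t^2v_t+\lambda_ta_t\big),$$

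where $\hat X_t$ is the posterior mean. The variances depend only on the query actions, so $U_t=-L_t\hat X_t$ is optimal. What remains is the problem of Section 1.2 with the variance cost, with $w_{t-1}=N_tL_t^2$ for $1\le t<T$ and $w_{T-1}=0$. Condition U1 holds, so Theorem 1 applies. ∎

## References

C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. arXiv:1703.10010, 2017. Revised version in *Journal of Machine Learning Research*, 20(35):1–93, 2019.

A. S. Leong, S. Dey and D. E. Quevedo. Sensor scheduling in variance based event triggered estimation with packet drops. *IEEE Transactions on Automatic Control*, 62(4), 2017. arXiv:1511.04792.

L. Meier, J. Peschon and R. M. Dressler. Optimal control of measurement subsystems. *IEEE Transactions on Automatic Control*, 12(5), 1967.

P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, 62(1), 1994.

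J. Niño-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. *Mathematics of Operations Research*, 45(2), 2020. arXiv:1902.09318.

J. Niño-Mora. Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

M. P. Vitus, W. Zhang, A. Abate, J. Hu and C. J. Tomlin. On efficient sensor scheduling for linear dynamical systems. *Automatica*, 48(10), 2012.

P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

C. Yang and L. Shi. Deterministic sensor data scheduling under limited communication resource. *IEEE Transactions on Signal Processing*, 59(10), 2011.
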